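# On the evaluation complexity of analytic convex minimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the minimization of a convex function of a fixed number of variables. The function is assumed to extend holomorphically, with modulus at most one, to a fixed complex neighbourhood of a ball, and to have a minimizer in the concentric ball of half the radius. Its Hessian may be arbitrarily degenerate. We show that, up to powers of $\log\log(1/\epsilon)$, a deterministic method needs $\sqrt{\log(1/\epsilon)}$ exact evaluations of the function and its gradient to come within $\epsilon$ of the least value, and that this many suffice. The best error that can be guaranteed after $N$ evaluations is therefore $\exp(-N^{2+o(1)})$ in every fixed dimension. The lower bound persists if derivatives of any fixed order are supplied.

## 1 Introduction

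Given $n\ge1$ and $\varrho\in(0,1]$, let $\mathcal B\subset\mathbb R^n$ be the closed ball of radius two about the origin. Let $\mathcal F$ be the class of functions $f$ that

- are convex on $\mathcal B$, and attain their least value on $\mathcal B$ at a point of the unit ball, and
- extend holomorphically, with $|f|\le1$, to all points of $\mathbb C^n$ within distance $\varrho$ of $\mathcal B$.

We wish to find, with as few evaluations as possible, a point $x\in\mathcal B$ for which

$$f(x)-\min_{\mathcal B}f\le\epsilon. \tag{1.1}$$

The question is suggested by the trust-region and regularisation subproblems, whose secular equations are optimality conditions for univariate analytic convex problems. Dollar, Gould and Robinson [5] combine bracketing, high-order Taylor approximation and inverse iteration to obtain asymptotically superlinear convergence for these subproblems, degenerate instances included. Their analysis uses the special form of the secular function. One would like to know what analyticity and convexity alone can deliver, in several variables and with a guarantee that is uniform over all instances. Our answer is as follows.

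**Theorem 1.1** *Fix $n$ and $\varrho$, and let $\epsilon$ be sufficiently small.*

*(i) There is a deterministic method that achieves (1.1) for every $f\in\mathcal F$ with at most*
$$\sqrt{\log(1/\epsilon)}\,\big(\log\log(1/\epsilon)\big)^{C}$$
*exact evaluations of $f$ and $\nabla f$ in $\mathcal B$. Here $C$ depends only on $n$ and $\varrho$.*

*(ii) Suppose that an evaluation returns all derivatives of order at most $k$. Every deterministic method that achieves (1.1) throughout $\mathcal F$ needs, in the worst case, at least*
$$c\,\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}$$
*evaluations. Here $c>0$ depends only on $k$.*

Only evaluations are counted, and computations with their results are exact.

The classical bound in fixed dimension is $O(\log(1/\epsilon))$. It is attained by the centre-of-gravity method [7, 10] and is optimal for general convex functions [9]. Smoothness need not help, since bisection is worst-case optimal for locating a zero of a $C^\infty$ function [14], though not on average [11]. Faster rates at singular minimizers are known under a local error bound [8] or uniform convexity of prescribed degree [4], but these hypotheses do not hold uniformly on $\mathcal F$. Doubly logarithmic bounds for polynomial zeros [13] and the trust-region subproblem [16] rely on finite algebraic structure. The recent polynomial-time algorithm for convex polynomials [15] uses the ellipsoid method. We know of no published determination of the exponent of $\log(1/\epsilon)$ for $\mathcal F$.

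The exponent $\frac12$ is easily explained in one variable. Let $L=\log(2/\epsilon)$, and suppose that $d$ complex zeros of $f-\min f$ lie near the minimizer at the current scale. Halving the bracket then gains about $d$ digits of the value, which is fast enough while $d\ge\sqrt L$. Afterwards only $\sqrt L$ zeros remain. Between their scales $f-\min f$ is close to a pure power, whose centre may be extrapolated.

In several variables we need such pure behaviour along $n$ lines with independent gradients. No fixed choice of lines lasts, because the sublevel sets shrink at different rates in different directions, and each new line may bring new zeros. Our main task is to replace lines while keeping this cost under control.

We borrow conjugate directions from Powell [12], the rounding of a convex body by successive line searches from Betke and Henk [1], and the location of clusters of zeros from work such as [13]. The geometry is related to that of convex functions of finite type [2] and of exponential dichotomies [3].

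In §2 we study sublevel sets and the restriction of $f$ to a line. The method is constructed in §3, and the lower bound is proved in §4. Limitations are discussed in §5.

**Notation:** $|\cdot|$ is the Euclidean norm, $L$ is large and $\ell=\log L$. In §§2–3, constants depend only on $n$ and $\varrho$. We write $A\lesssim B$ for $A\le L^{O(1)}B$, and $A\asymp B$ if also $B\lesssim A$. The symbol $\tilde O$ hides factors $\ell^{O(1)}$. A quantity is *negligible* if it is at most $e^{-\kappa\ell^2}$ for a constant $\kappa>0$. For an interval $I$, $kI$ is the concentric interval $k$ times as long, and $\operatorname{dev}(g,I)$ is the uniform distance on $I$ from $g$ to the affine functions.

## 2 Theoretical considerations

### 2.1 Sublevel sets

We first add $(4x^Tx/9)^{\lceil2L\rceil}$ to $f$. This changes $f$ by at most $e^{-L}$ on the unit ball, and leaves $|f|\le e^{O(L)}$ on the complex neighbourhood. Let $x_*$ minimize the new function, and put

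$$F=f-f(x_*),\qquad S_t=\{x\in\mathcal B:F(x)\le e^{-t}\}.$$

For $t\ge-3$, $S_t$ lies in the ball of radius $7/4$. We call $t$ a *level*, and $-\log F(x)$ the *depth* of $x$. The origin has depth at least $-1$, and it suffices to reach depth $L$. No level above $2L$ will be needed.

Let $\|\cdot\|_t$ be the norm with unit ball $S_t-S_t$. We extend norms to $\mathbb C^n$ by adding the norms of the real and imaginary parts.

**Lemma 2.1** *Let $S\subset\mathcal B$ be a convex body on which $f$ varies by at most $\delta\ge e^{-3L}$, and let $\|\cdot\|$ have unit ball $S-S$. Then*
$$|f(x+z)-f(x)|\le L^3\delta\|z\|\quad\text{for } x\in S,\ z\in\mathbb C^n,\ \|z\|\le L^{-3}.$$

**Proof.** A Taylor polynomial of degree $N=O(L)$ approximates $f-f(x)$ within $\delta$ on the complex ball of radius $\varrho/2$ about $x$. It is thus bounded by $2\delta$ on $S'=x+\varrho(S-x)/8$. By Markov's inequality on segments, differentiating along a vector of $S'-S'$ multiplies a bound on $S'$ by at most $4N^2$. Summing the Taylor series gives $|f(x+z)-f(x)|=O(\delta)$ for $\|z\|\le N^{-2}$. Now apply the Schwarz lemma. □

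In particular,

$$c+\{h:\|h\|_t\le L^{-4}\}\subset S_t\subset c+\{h:\|h\|_t\le1\}\quad\text{if } c\in S_{t+1}. \tag{2.1}$$

**Lemma 2.2** *For each real $h\ne0$ there is a convex function $u_h$, with slopes in $[1/L,2]$, such that $u_h(t)=\log\|h\|_t+O(\ell)$.*

**Proof.** Let $\rho(t)$ be the largest $\rho\le\varrho/(2|h|)$ for which $|F(x_*+\tau h)|\le e^{-t}$ on the disc $|\tau|\le\rho$. Lemma 2.1 gives $\rho(t)\asymp1/\|h\|_t$. The function $-\log\rho$ is convex by the three-circles theorem, and has slopes in $[0,1]$ by the Schwarz lemma. Take $u_h=-\log\rho+t/L$. □

The *slope of $h$* on an interval $I$ is the mean slope of $u_h$ there. For a subspace $U$, define the *rates*

$$\sigma_i(U,I)=\sup_{W\subset U,\ \dim W=i}\ \inf_{0\ne h\in W}(\text{slope of $h$ on $I$}).$$

They are non-increasing in $i$. Slopes and rates can only increase when $I$ moves to the right.

Suppose that we know Euclidean norms $\asymp\|\cdot\|_t$ at the two ends of $I$. Diagonalizing them simultaneously on $U$ yields the rates to within $O(\ell/|I|)$. It also yields nested subspaces $W_i$ of dimension $i$, and $Y_i$ of codimension $i-1$ in $U$, such that

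$$\text{slopes on } I \text{ are }\ \ge\sigma_i-O(\ell/|I|)\text{ in }W_i,\qquad \le\sigma_i+O(\ell/|I|)\text{ in }Y_i. \tag{2.2}$$

### 2.2 Restriction to a line

In this subsection $c\in S_\beta$, and $\|x\|_t\asymp e^{wt}$ on $[\alpha,\beta]$ with $1/L\le w\le3$. The *profile* of the line $(c,x)$ is the function $r$ defined for $\alpha\le t\le\beta-1$ by

$$F(c+e^{-r(t)}x)=e^{-t}.$$

By (2.1), $r(t)=wt+O(\ell)$. Put $D=\ell^7/w$, and define the sample set $\mathcal T(t)=\{t-k\ell^3/w:k=0,1,\dots,\lfloor\ell^2\rfloor\}$.

**Lemma 2.3** *There is a convex piecewise-linear function $\bar r=wt+O(\ell)$ on $[\alpha+D,\beta-D]$, the same for $x$ and $-x$, with the following properties. In them $a$ is affine and $L^{-4}\le\eta\le\ell^2$.*

*(i) At each breakpoint the slope of $\bar r$ rises by at least $w^2/4$. If $t$ is not a breakpoint, then $F(c+\tau x)\ne0$ for complex $\tau$ with $|\tau|=e^{-\bar r(t)}$.*

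*(ii) If $r$ or $\bar r$ is within $\eta$ of $a$ on $[t-D',t+D']$, where $D'\ge D$, then*
$$|r(t)-\bar r(t)|\le O\big(\ell\eta/(wD')\big)+L^{-5}=O(\eta/\ell).$$

*(iii) Let $t_1+D\le t_2\le t_3\le\beta-D$ and $t_3-t_2=O(t_2-t_1)$. If $|r-a|\le\eta$ on $[t_1,t_2]$ and $r\le a+\eta$ on $\mathcal T(t_3)$, then $|r-a|=O(\eta)$ on $[t_1,t_3-2D]$.*

**Proof.** Let $\varphi(y)=-\log F(c+e^{-y}x)$, which is the inverse of $r$. Let $\bar\varphi(y)$ be the mean of $-\log|F(c+\tau x)|$ over $|\tau|=e^{-y}$. By Jensen's formula $\bar\varphi$ is concave and piecewise linear, and its slope is the number of zeros inside the circle. We claim that

$$|\varphi(y)-\bar\varphi(y)|\le O(\ell)\,[\bar\varphi'(y-12\ell)-\bar\varphi'(y+12\ell)]+L^{-10} \tag{2.3}$$

for $w\alpha+\ell^2\le y\le w\beta-\ell^2$.

Indeed, $F(c+\tau x)$ has $O(L)$ zeros in $|\tau|\le\varrho/(2|x|)$, and $e^{-y}$ is a negligible fraction of this radius. Divide out these zeros. By the Borel–Carathéodory inequality, the logarithm of the remaining factor varies negligibly on $|\tau|\le e^{-y}$. A zero whose modulus differs from $e^{-y}$ by a factor above $L^{12}$ contributes $O(L^{-12})$ to the left side of (2.3). Any other zero contributes $O(\ell)$, since Lemma 2.1 keeps it at distance $\gtrsim e^{-y}$ from $e^{-y}$. This proves (2.3).

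In each use below, $a$ has slope $w(1+o(1))$. Put $\psi=a^{-1}-\bar\varphi$, which is convex with slopes $O(L)$, and $\chi=a^{-1}-\varphi$. Take about $\ell^2$ points $y_k$ with equal spacing $\Theta(\ell^3)$. As $\psi'$ is monotone, there is a $k$ such that, on $[y_{k-1},y_{k+1}]$, either $|\psi'|\le L^{-10}$ or $\psi'$ keeps its sign and varies by at most a factor two. By (2.3), $\chi(y_k)$ is then within $L^{-9}$ of a value of $\psi$ on that interval.

So a bound on $\chi$ at all the $y_k$ gives the same bound on $\psi$, up to $L^{-9}$, somewhere between them. Suppose that $|\chi|=O(\eta/w)$ on an interval. Convexity then gives $|\psi|=O(\eta/w)$ except within $O(\ell^5)$ of its ends, and $|\psi'|=O(\eta/(wy'))$ at distance $y'\ge\ell^6$ from its ends.

Taking $a=wt$ and $\eta=O(\ell)$ shows that $\bar\varphi'=(1+o(1))/w$ on the range we need. We define $\bar r=\bar\varphi^{-1}$, and (i) follows. The bound on $\psi'$ and (2.3) give (ii). In (iii), $\psi$ is bounded on both sides over the first interval, and from above at a point near the samples. Convexity bounds it in between, and (ii) applies. □

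**Lemma 2.4** *Let $\psi$ be convex on $J$, with $|J|\le L$. If the intervals $I\subset J$ have a common length $\lambda\ge1$ and bounded overlap, then*
$$\sum_I\sqrt{\operatorname{dev}(\psi,I)}=O(\ell)\sqrt{\operatorname{dev}(\psi,J)}.$$

**Proof.** Only $O(1)$ intervals come within $\lambda$ of an end of $J$. There are $O(2^j)$ at distance about $2^j\lambda$, and over these the slope rises in total by $O(\operatorname{dev}(\psi,J)/(2^j\lambda))$. The deviation on $I$ is at most $\lambda$ times the rise on $I$. Apply the Cauchy–Schwarz inequality for each $j$. □

### 2.3 Lines without zeros

We may shift the origin of the levels by rescaling $F$ and $x$. Call $(c,x)$ *clean on* $[-s,s]$ if, for some $\Lambda=L^{O(1)}$,

$$F\ne0\quad\text{and}\quad|\partial_u\log F|\le\Lambda\|u\|_t\ \text{ for all } u$$

at each complex point $c+\tau x+z$ with $|t|\le s$, $|\tau|=e^{-wt}$ and $\|z\|_t\le1/\Lambda$. This property survives changes $\delta c,\delta x$ for which $\|\delta c\|_t+e^{-wt}\|\delta x\|_t$ is negligible on $[-s,s]$.

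**Lemma 2.5** *If $ws\ge\ell^3$, and $\bar r$ is defined and has no breakpoint on $[-4s,4s]$, then $(c,\Lambda_1x)$ is clean on $[-s,s]$ for a fixed power $\Lambda_1$ of $L$.*

**Proof.** Fix $|t|\le s$ and $\|z\|_t\le L^{-4}$. Consider
$$q(\tau)=F(c+\tau x+z)/F(c+\tau x)-1$$
on the annulus where $|\tau|$ is within a factor $L^5$ of $\Lambda_1e^{-wt}$. If $\Lambda_1$ is large enough, $c+\tau x$ has depth below $t$ for positive $\tau$. Lemma 2.1, applied at that depth, gives $|q(\tau)|\le1/8$.

The denominator has no zeros on a wider annulus, so Harnack's inequality gives $|q|\le e^{O(L)}$ throughout. Slit the annulus along the positive axis. Seen from the middle circle, its circular boundaries have harmonic measure $O(L^{-2})$. The two-constants theorem gives $|q|\le1/2$ on that circle. Cauchy's estimate in $z$ completes the proof. □

To a clean line we attach the linear functional

$$\nu(u)=\frac1{2\pi i}\oint_{|\tau|=1}\partial_u\log F(c+\tau x)\,d\tau.$$

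Moving the contour shows that

$$|\nu(u)|\lesssim e^{-wt}\|u\|_t\quad\text{for }|t|\le s. \tag{2.4}$$

The next lemma shows that two evaluations reveal the hyperplane $\nu(\cdot-c)=0$ very accurately.

**Lemma 2.6** *Let $(c,x)$ be clean on $[-s,s]$, let $1/T$ be negligible and let $T^4\le e^{ws}$. Let $U$ be a subspace on which $\|u\|_{-s}\lesssim T^{-4}\|u\|_0$. Suppose that $z\in c+U$, that $\|z-c\|_0$ is negligible, and that $\|\tilde x-x\|_0\lesssim T^{-4}$. Then, with $y_\pm=z\pm T\tilde x$ and for $u\in U$,*

$$\Big|T\frac{\partial_uF(y_+)}{F(y_+)}-\nu(u)\Big|\lesssim\frac{\|u\|_0}T,\qquad
\Big|T\frac{F(y_+)-F(y_-)}{2F(y_+)}-\nu(z-c)\Big|\lesssim\frac1T.$$

**Proof.** Replacing $\tilde x$ by $x$ makes an error $\lesssim T^{-2}$ when $\|u\|_0\le1$, so assume that $\tilde x=x$ and $\|u\|_0\le1$. On $1\le|\tau|\le e^{ws}$ expand

$$\log F(z+\tau x)=d\log\tau+\sum_{k\in\mathbb Z}a_k(z)\tau^k.$$

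Cauchy's estimates on the boundary circles give:

- $|a_k|,\ |\partial_ua_k|,\ |\partial_u^2a_k|\lesssim1$ for $k<0$;
- $|a_k|\lesssim T^{-4k}$ for $k>0$;
- $|\partial_ua_k|,\ |\partial_u^2a_k|\lesssim T^{-4-4k}$ for $k\ge0$.

At $z=c$ the expansion extends inwards to $|\tau|=e^{-ws}$, so $|a_{-1}(c)|\lesssim T^{-4}$. Also $\partial_ua_{-1}(c)=\nu(u)$.

Convexity gives $\partial_u^2\log F+(\partial_u\log F)^2\ge0$ at $\tau=\pm T$. The left side equals $\pm\partial_u^2a_{-1}(z)/T$ up to an error $\lesssim T^{-2}$. Hence $|\partial_u^2a_{-1}|\lesssim1/T$, at $z$ and along the whole segment from $c$ to $z$. The two quotients in the statement equal $\partial_ua_{-1}(z)$ and $a_{-1}(z)$ up to errors $\lesssim1/T$, and the result follows. □

## 3 Algorithmic considerations

### 3.1 Two basic procedures

**Lemma 3.1** *From $x\in S_{-1}$ of depth at most $3L/2$, $\tilde O(1)$ evaluations produce an integer $t$ exceeding the depth of $x$ and a point certified to lie in $S_t$. From any $x\in S_t$, $\tilde O(1)$ evaluations produce a Euclidean norm $\asymp\|\cdot\|_t$.*

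**Proof.** We describe a test for a level $t$. Let $\delta=e^{-t}$. For $i=1,\dots,n$, choose a direction orthogonal to $g_1,\dots,g_{i-1}$. Bisect on the logarithm of the step to find $v_i$ in this direction with $f(x+v_i)-f(x)\in[\delta,2\delta]$, and put $g_i=\nabla f(x+v_i)$. If $x\in S_t$, Lemma 2.1 shows that $O(\ell)$ bisections suffice. If they do not suffice, the test fails.

Let $Q=\{x+\sum\xi_iv_i:|\xi_i|\le R\}$, where $R$ is a large power of $L$. Let $S'$ be the part of $Q\cap\mathcal B$ on which $f\le f(x)+2\delta$, and let $f_Q=\min_{S'}f$. Since $\operatorname{vol}S'\gtrsim\operatorname{vol}Q$, $O(\ell)$ centre-of-gravity steps find $x^+$ with
$$f(x^+)-f_Q\le(f(x)+2\delta-f_Q)/10.$$
The test passes if $f(x)-f(x^+)\le\delta$. This is certainly so if $x\in S_t$.

If it passes, then $f(x)-f_Q\le4\delta/3$ and $f(x^+)-f_Q\le\delta/3$. Lemma 2.1 gives $|g_i^Tu|\le4L^3\delta$ for $u\in S'-S'$. The matrix $(g_i^Tv_j)$ is triangular, with diagonal entries at least $\delta$. So the coordinates $\xi_i$ are bounded on $S'$ by a power of $L$ that does not depend on $R$. For larger $R$, $S'$ is therefore an entire sublevel set of $f$. Hence $f_Q=f(x_*)$, $x^+\in S_{t+1}$, and $|\xi|\asymp\|\sum\xi_iv_i\|_t$.

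Finally, bisect to find an integer level that passes while its successor fails. □

Repeating this advances the depth by $\tilde O(1)$ at cost $\tilde O(1)$. So when we work at level $t$, we may suppose $f(x_*)$ known to within $L^{-C}e^{-t}$ for any fixed $C$. We can then separate points from $S_t$, and measure profiles by bisection, with errors far below every tolerance used here. We do not mention these errors again.

A convex body that lies between two balls with radius ratio $\lesssim1$, the outer one being known, can be *rounded* with $O(\ell)$ separations by the shallow-cut ellipsoid method [6]. That is, we obtain an inscribed ellipsoid whose concentric dilation by $O(1)$ contains the body.

Our second procedure lets us guess information that only deeper levels would reveal.

**Lemma 3.2** *Let $X$ be an affine space of dimension $O(1)$, let $\pi$ be an affine map on $X$, and let $\phi_*\in X$ be unknown. Suppose that for $t\in[t_1,t_2]$ there are norms $N_t$ and convex bodies $G_t\subset X$ such that:*

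*(a) $N_t\lesssim N_{t'}$ for $t\le t'$, and the quotient norms on $\pi X$ differ by factors at most $\exp\tilde O(1)$;*

*(b) $G_t$ lies between two $N_t$-balls about $\phi_*$ with radii $\asymp1$;*

*(c) given a point of $S_t$, $\tilde O(1)$ evaluations suffice to find a Euclidean norm $\asymp N_t$, to find a point at $N_t$-distance $\lesssim1$ from $\phi_*$, or to separate from $G_t$;*

*(d) a procedure with input $y\in\pi X$ goes from depth $t_1$ to depth $t-2$ within $T$ evaluations whenever $y\in\pi G_t$.*

*Then, given $T\ge1$, we can go from depth $t_1$ to depth $t_2$ in $\tilde O(T)$ evaluations.*

**Proof.** Start with $G=G_{t_1}$. Round $G$, let $\phi$ be the centre of the ellipsoid, and run the procedure on $\pi\phi$ for $T$ evaluations. Use Lemma 3.1 to reach a level $t$ that exceeds by more than two the depth of every point found so far. Stop if $t\ge t_2$.

Otherwise $\pi\phi\notin\pi G_t$. Replace $G$ by $G\cap G_t$, and repeat. Each replacement removes half of the projected ellipsoid, and so a fixed fraction of the volume of $\pi G$. By (a) and (b), this can happen only $\tilde O(1)$ times. □

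### 3.2 Charts

The method is recursive. Each call works with a description of the sublevel sets over a range of levels, in which the variables are grouped into blocks according to their rates.

A *chart* on $J=[\alpha,\beta]\subset[0,L]$, with starting level $t_0\in J$, consists of

- subspaces $U_0\subset U_1\subset\dots\subset U_p$, with $m=\dim U_0$;
- block rates $w_1>\dots>w_p>w_{p+1}=0$, with least gap $\Delta=\min_b(w_b-w_{b+1})$;
- a *frame* $(c,\Phi_1,\dots,\Phi_p)$, where $c\in S_\beta$ and $\Phi_b$ maps $\mathbb R^{n_b}$ isomorphically onto a complement of $U_{b-1}$ in $U_b$.

The space $U_0$ holds the fastest variables, which have not yet been grouped.

Let $\gamma_{b,t}$ be the gauge of $\{z:c+e^{-w_bt}\Phi_bz\in S_t\}$, and put $g_z(t)=\log\gamma_{b,t}(z)$. Thus $g_z(t)+w_bt$ is the profile of the line $(c,\Phi_bz)$. Let $J_b$ be $J$ with a length $\Theta(\ell^7/w_b)$ removed from its right end. We require the following.

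**(C1)** For $t\in J$ and $x\in U_0$,
$$\Big\|x+\sum_b\Phi_bz_b\Big\|_t\asymp\|x\|_t+\sum_be^{w_bt}|z_b|.$$

**(C2)** If $p>0$, then $t_0-\alpha\ge\ell^{10}/\Delta$, and vectors of $U_0$ have slope at least $2w_1$ throughout $J$.

**(C3)** Each block has a number $\theta_b\in[L^{-3},\ell^{-2(m+p)}]$ and a set $\mathcal D_b$ of $\tilde O(1)$ vectors of length $O(1)$. This set includes the coordinate vectors and their negatives. Each $v\in\mathcal D_b$ has an affine function $a_v$ such that, on $J_b$,
$$g_v=O(1),\qquad |g_v-a_v|=O(\theta_b/\ell).$$

**(C4)** Let $\mathcal N_b$ be a fixed $1/\ell$-net, of size $\tilde O(1)$, of the unit sphere of $\mathbb R^{n_b}$. For a constant $\delta>0$, each $h\in\mathcal N_b$ has a $v\in\mathcal D_b$ with
$$g_{v+\theta_bh}\ge g_v+\delta\theta_b\quad\text{on }J_b.$$

By (C3) and subadditivity, $\gamma_{b,t}$ is $O(1)$-Lipschitz. Condition (C4) will supply independent gradients. The lines that we use have directions in
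$$\mathcal V_b=\mathcal D_b\cup(\mathcal D_b+\theta_b\mathcal N_b),$$
and they satisfy $\operatorname{dev}(g_v,J_b)=O(\theta_b)$.

The method knows $t_0$ and the $U_b$, $w_b$, $\theta_b$, $\mathcal D_b$ and $a_v$. It knows $c$ only modulo $U_p$, and $\Phi_b$ only modulo $U_{b-1}$. It does not know $\beta$.

For $I\subset J$, let $\sigma_i^-$ and $\sigma_i^+$ be the infimum and supremum of $\sigma_i(U_0,\cdot)$ over the subintervals of $I$. The *weight* of $I$ is

$$E(I)=1+E_0(I)+\sum_b\frac1{w_b}\max_{v\in\mathcal V_b}\operatorname{dev}(g_v,I\cap J_b),$$

where $E_0=0$ if $m=0$, and otherwise

$$E_0(I)=|I|\sum_{i=1}^m\log\frac{\sigma_i^+}{\sigma_i^-}+\min\Big(|I|,\frac1{\sigma_m^-}\Big).$$

**Theorem 3.3** *Given the known data of a chart and a point of $S_{t_0}$, there is a method that reaches depth $\beta$ within $\tilde O(\sqrt{E(J)})$ evaluations.*

Theorem 1.1(i) is the case $J=[0,L]$, $t_0=0$, $U_0=\mathbb R^n$ and $p=0$, for which $E(J)=O(L\ell)$.

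We prove Theorem 3.3 by induction on $2m+p$. The recursion has depth at most $2n$, so the constants in (C1)–(C4) may deteriorate at each call.

When $p>0$, define the *lag* $\lambda_0=\ell^2/\Delta$. Let $\lambda_c$ be the least power of two above $\ell^K/\Delta$, where $K$ is a large constant. Put $\lambda_c=1$ when $p=0$. To *cross* an interval $I$ is to go from depth $\max(t_0,\min I)$ to depth $\min(\beta,\max I)$.

Call a frame *compatible* if it agrees with the known information. We measure the difference between compatible frames by

$$N_t=\|\delta c\|_t+\sum_be^{-w_bt}\max_{|z|=1}\|\delta\Phi_bz\|_t.$$

**Lemma 3.4** *Given a point of $S_t$ with $t\in J$, $\tilde O(1)$ evaluations give a compatible frame at $N_t$-distance $\lesssim1$ from the true one. Every such frame satisfies (C1) on $[\alpha,t]$. At levels up to $t-\lambda_0$, its functions $g_z$ differ negligibly from the true ones.*

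**Proof.** Work in the Euclidean norm from Lemma 3.1. Project the given point onto $c+U_p$, and take the shortest representative of each $\Phi_b$.

By (C1) and (C2), $N_{t'}\lesssim e^{-\Delta(t-t')}N_t$ for $t'\le t$. So at each earlier level the change of frame is block unit triangular with normalized entries $\lesssim1$, which preserves (C1). It is negligible when $t'\le t-\lambda_0$, and (2.1) gives the last assertion. □

### 3.3 Long steps

**Lemma 3.5** *There is a constant $C_0\ge5$ with the following property. Suppose that $m=0$, $p>0$, $|I|\ge\lambda_c$ and $4C_0I\subset J$. Suppose also that, for every $b$ and $v\in\mathcal V_b$, the function $\bar r$ of the line $(c,\Phi_bv)$ has no breakpoint in $C_0I$. Then one of $\tilde O(1)$ explicit procedures crosses $I$ in $\tilde O(1)$ evaluations.*

**Proof.** Put the origin of the levels at $\min I-\lambda_0$, and let $s=C_0|I|/10$. Lemma 3.4 gives $z\in c+U_p$ with $\|z-c\|_0$ negligible.

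*Choice of lines.* Let $h\in\mathbb R^{n_b}$ be a unit vector. By (C4) and convexity, some $v\in\mathcal V_b$ has $\nabla\gamma_{b,0}(v)^Th$ bounded below by a positive constant. Let $y=c+\tau\Phi_bv$, with $\tau=\Theta(1)$, be the boundary point of $S_0$ on its ray. Then $\Phi_b^T\nabla F(y)$ is a positive multiple of $\nabla\gamma_{b,0}(v)$, and $\nabla F(y)^T(y-c)\ge F(y)/2$. Hence
$$\tau\,\partial_{\Phi_bh}\log F(c+\tau\Phi_bv)$$
is also bounded below by a positive constant.

By Lemma 2.5 this expression is holomorphic in $\tau$, and $\lesssim1$, for $|\log|\tau||\le w_bs/2$. So it differs negligibly from its constant Laurent coefficient.

Multiply each $\Phi_b$ by $\Lambda_1$, so that all the lines are clean on $[-s,s]$. We have shown that $\max_v|\nu_v(\Phi_bh)|\gtrsim1$ for every unit $h$. By the Cauchy–Binet formula, some $n_b$ of the functionals $\nu_v\circ\Phi_b$ form a matrix whose inverse is $\lesssim1$. There are $\tilde O(1)$ possible selections, and we assume a correct one in every block.

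*The step.* We make one round for each of $q=p,p-1,\dots,1$. At the start of a round, $z\in c+U_q$, $\|z-c\|_0$ is negligible, and the selected lines are clean on $[-s,s]$.

> **Algorithm 3.1: One round of the long step**
>
> For $b=1,\dots,q$, set $T_b=\exp(4^{-b-n}w_qs)$, and for each selected $v\in\mathcal V_b$:
>
> 1. Let $\tilde x_v\in\Phi_bv+U_{b-1}$ be orthogonal to the gradients found in this round for blocks $1,\dots,b-1$.
> 2. Evaluate $f$ at $y_{v\pm}=z\pm T_b\tilde x_v$, and $\nabla f$ at $y_{v+}$.
>
> Find $z^+\in z+U_q$ such that $\nabla f(y_{v+})^T(z^+-z)=\frac12[f(y_{v-})-f(y_{v+})]$ for all these $v$.

For the analysis, define $x_v\in\Phi_bv+U_{b-1}$ to be annihilated by the functionals $\nu$ of the lines $(c,x_{v'})$ in earlier blocks. Let $s_b=2^{1-b}s$. We claim that, in block $b$,

$$e^{-w_bt}\|x_v-\Phi_bv\|_t\ \text{ is negligible for }|t|\le s_b,\qquad\|\tilde x_v-x_v\|_0\lesssim T_b^{-4}. \tag{3.1}$$

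This is trivial for $b=1$. Assume it for the earlier blocks. Their lines are then clean on $[-s_{b-1},s_{b-1}]$, and their functionals differ negligibly from the selected ones. By (2.4), a functional from block $j$ satisfies
$$|\nu(\Phi_kh)|\lesssim e^{-s_{b-1}|w_j-w_k|}|h|.$$

For $|t|\le s_b$, scale these functionals by $e^{w_jt}$ and the maps $\Phi_k$ by $e^{-w_kt}$. The system that defines $x_v-\Phi_bv$ then has diagonal blocks with inverses $\lesssim1$. Its other blocks and its right side are negligible. This proves the first part of (3.1).

By Lemma 2.6, the computed gradients agree on $U_q$ with these functionals, up to scaling and errors $\lesssim1/T_{b-1}=T_b^{-4}$. This proves the second part.

The same lemma, applied to the final system, gives $\|z^+-c\|_0\lesssim1/T_q$. Add to $c$ the component of $z^+-c$ in the range of $\Phi_q$. This component is negligible at all levels up to $s^+=4^{-2n-1}s$. The new centre, with $z^+$ and $s^+$, therefore meets the hypotheses of round $q-1$.

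After the last round, $z$ is negligibly far from the original centre at a level that is a fixed fraction of the original $s$. If $C_0$ is large, this level exceeds $2|I|$. Now use (2.1). □

### 3.4 Forming new blocks

Suppose that $m>0$. Let $\lambda=|I|\ge\lambda_c$ and $5I\subset J$, and let $I^-$ and $I^+$ be the first and last fifths of $5I$. We omit $U_0$ from the notation for rates. Let $m'$ be the largest $i<m$ with

$$\sigma_i(I^-)\ge4\sigma_{i+1}(I^+)+\ell^2/\lambda, \tag{3.2}$$

or zero if there is none. Call $I$ *flat* if $\sigma_i(I^+)-\sigma_i(I^-)\le1/\lambda$ for all $i>m'$.

**Lemma 3.6** *Assume Theorem 3.3 for smaller values of $2m+p$. If $I$ is flat, then one of $\tilde O(1)$ explicit procedures crosses it in $\tilde O(\sqrt{E(5I)})$ evaluations.*

**Proof.** Guess $m'$. From $I^-$, compute approximate rates $\hat\sigma_i$ and the subspaces $W_i$ of (2.2). For the analysis, take the subspaces $Y_i$ from $I^+$. By monotonicity, the slope bounds (2.2) for both families hold throughout $3I$.

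The new charts will have $U_0'=W_{m'}$ and intervals $J'\subset3I$. On such intervals the $i$th rate of $U_0'$ lies between $\sigma_i(I^-)-O(\ell/\lambda)$ and $\sigma_i(I^+)$. By (3.2), their value of $E_0$ is thus $\tilde O(E_0(5I))$.

*Case 1: $\hat\sigma_m\le\ell^{K-1}/\lambda$.* Then $p=0$ by (C2). Flatness and the choice of $m'$ make all slopes in $Y=Y_{m'+1}$ of size $\tilde O(1/\lambda)$, and (3.2) gives $U_0=U_0'\oplus Y$.

Let $t\in I$, $x\in U_0'$ and $y\in Y$. If $\|x\|_t\le2\|y\|_t$, then $x$ is negligible relative to $y$ at level $t-\lambda$. In all cases, therefore, $\|x+y\|_t\ge\frac12\|y\|_{t-\lambda}$. So the quotient norms on $U_0/U_0'$ vary by a factor $\exp\tilde O(1)$ over $I$.

Apply Lemma 3.2 with $X=c+U_0$, $N_t=\|\cdot\|_t$, $G_t=S_{t-1}\cap X$, and $\pi$ the quotient by $U_0'$. Each point of $G_t$ is the centre of a chart with space $U_0'$ and no blocks. Induction supplies (d), and we guess $T$ to within a factor two.

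*Case 2: $\hat\sigma_m>\ell^{K-1}/\lambda$.* Let $K_0=2n+14$, and take $K\ge(n+1)K_0+3$. Choose $\Delta'\in[\ell^2/\lambda,\ell^{2+nK_0}/\lambda]$ so that no gap $\hat\sigma_i-\hat\sigma_{i+1}$ lies in $(\Delta',\ell^{K_0}\Delta')$. Join the indices above $m'$ into clusters across the gaps that are at most $\Delta'$.

To a cluster $\{i,\dots,j\}$ assign the rate $w=\hat\sigma_j$ and the subspace $Z=W_j\cap Y_i$. Slopes in $Z$ are $w+O(\Delta')$, while those in $W_{i-1}$ exceed $w+\frac12\ell^{K_0}\Delta'$. Counting dimensions gives $W_j=W_{i-1}\oplus Z$.

Let $t\in2I$, $x\in W_{i-1}$ and $y\in Z$, with $\|x\|_t\le2\|y\|_t$. At levels $t-2/\Delta'$ and $t-1/\Delta'$, $x$ is negligible relative to $y$. Convexity of $u_{x+y}$ then gives $\|x+y\|_t\gtrsim\|y\|_t$. This bound is trivial if $\|x\|_t>2\|y\|_t$. Applying it from the slowest cluster upwards proves (C1) on intervals of length $O(1/\Delta')$, with the spaces $Z$ as new blocks. Each $Z$ is known modulo $W_{i-1}$.

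Cut $I$ into $\tilde O(1)$ pieces of length at most $\lambda'=\ell^{-2n-3}/\Delta'$. For the piece starting at $t'$, use $J'=[t'-\lambda',t'+\lambda']$. Every gap between block rates, old or new, is at least $\frac13\ell^{K_0}\Delta'$. With (3.2), this gives (C2).

For each $z\ne0$ in a new block, $g_z$ is within $O(\ell)$ of a constant over a length $\Theta(1/\Delta')$ about $t'$. By Lemma 2.3(ii) and convexity, it varies by $O(\ell^{-2n-2})$ on $J'$. Moreover $g_z-g_{-z}=o(1)$ there.

Using Lemma 3.4, round the symmetric part of the block's sublevel set at level $t'-\lambda'/2$. In the resulting coordinates, $\gamma_t(z)=\Theta(|z|)$ on $J'$. Set $\theta=\ell^{-2n}$, and let $\mathcal D$ consist of $\mathcal N$ and the signed coordinate vectors. Let $a_v$ be the constant $g_v(t'-\lambda'/2)$, as measured. Then (C3) holds, and (C4) holds with $v=h$ by homogeneity.

The old blocks are unchanged. Each new block adds $O(1/\hat\sigma_m)=O(E_0(5I))$ to the weight. Since $m$ has fallen and $m+p$ has not risen, induction crosses each piece. □

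### 3.5 Merging blocks

Once the intervals are too short to distinguish two rates, the past no longer determines how one block is tilted towards the other. We then choose the tilt by Lemma 3.2. Likewise, when a rate can no longer be distinguished from zero, we fix the variables of that block. The point of the next lemma is that these choices increase the weight by at most a factor $\ell^{O(1)}$.

**Lemma 3.7** *Assume Theorem 3.3 for smaller values of $2m+p$. If $p>0$, $|I|=\lambda_c$ and $I$ meets $[t_0,\beta]$, then one of $\tilde O(1)$ explicit procedures crosses $I$ in $\tilde O(\sqrt{E(5I\cap J)})$ evaluations.*

**Proof.** Choose $\Delta'\in[\Delta,\ell^{11n}\Delta]$ so that no gap $w_b-w_{b+1}$, $1\le b\le p$, lies in $(\Delta',\ell^{11}\Delta')$. Join the blocks into groups across the gaps that are at most $\Delta'$. Discard any group that is joined to $w_{p+1}=0$. Each remaining group becomes one new block, whose rate is its least old rate. The number of blocks falls.

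Cut the part of $I$ after $t_0$ into $\tilde O(1)$ pieces of length at most $1/\Delta'$. It suffices to cross one piece. We put the origin of the levels at its start.

*Reference functions.* For each retained block, guess to within a factor two
$$\eta_b=L^{-3}+\max_{v\in\mathcal V_b}\operatorname{dev}(g_v,5I\cap J_b).$$
Note that $\eta_b=O(\theta_b)$. By Lemma 3.4 we can measure $g_v$ at $-4\lambda_0$ and $-2\lambda_0$. The affine interpolant $a_v'$ is within $O(\eta_b)$ of $g_v$ on $[-4\lambda_0,\lambda_0]\cap J_b$.

*The convex sets.* Let $X$ be the space of compatible frames, restricted to the centre and the retained blocks. We mark quantities that belong to a trial frame with a prime. For $0\le t\le\min(\beta,1/\Delta')$, let $G_t$ consist of the frames such that:

- $c'\in S_{t-1}$;
- the frame lies in a computed ellipsoid, of $N_t$-diameter $\lesssim1$, that contains the unit $N_t$-ball about the true frame;
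- for each retained block, at the sample levels $\mathcal T(t-C\ell^7/w_b)$,
$$g_v'\le a_v'+C\eta_b\quad(v\in\mathcal V_b),\qquad g_v'\le a_v+C\theta_b/\ell\quad(v\in\mathcal D_b).$$

Each inequality places in a sublevel set a point that depends affinely on the frame. So $G_t$ is convex, and separation costs $\tilde O(1)$ evaluations. For large $C$, the true frame satisfies the inequalities with slack at least $L^{-4}$.

Let $\pi$ record $c'$ modulo the largest retained $U_b$. Let it also record each $\Phi_b'$ modulo $U_{b_1-1}$, where $b_1$ is the first block in the group of $b$. The quotient norms of $N_t$ involve only rates and rate differences of size $O(\Delta')$, so they are all comparable in the sense of $\asymp$. Thus (a)–(c) of Lemma 3.2 hold.

For (d), we show that every frame in $G_t$ gives a chart on $J'=[-1/\Delta',t-2]$ with starting level zero. We may assume that $t\ge2$. The known data of this chart will depend on the frame only through its image under $\pi$.

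*Conditions (C1)–(C3).* The first two follow from Lemma 3.4 and the choice of $\Delta'$. That lemma also shows that $g_v'-g_v$ is negligible at levels up to $-\lambda_0$. Lemma 2.3(iii) now gives

$$|g_v'-a_v'|=O(\eta_b)\ \ (v\in\mathcal V_b),\qquad|g_v'-a_v|=O(\theta_b/\ell)\ \ (v\in\mathcal D_b). \tag{3.3}$$

These bounds hold from $-4\lambda_0$ and from $\alpha$ respectively, up to $t-O(\ell^7/w_b)$.

For a group, let $\eta$ be the largest of its $\eta_b$, and put
$$\theta'=\ell\eta,\qquad\mathcal D'=\bigcup_b\mathcal V_b.$$
Changing from the rate $w_b$ to that of the group adds to $g_v'$ a known linear function, which is $O(1)$ on $J'$. So (3.3) gives (C3). In particular, the gauge $\gamma$ of the group is $O(1)$-Lipschitz.

*Two lower bounds.* Fix an old block $b$ in the group, and write $\theta=\theta_b$. Let $v$ and $v'=v+\theta k$ be a pair given by its condition (C4). Let $y=v'+x$, where $x$ lies in the faster blocks of the group and $|x|=O(\min(\theta,\theta'))$. Define $g_y'$ with the rate $w_b$.

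By (3.3) and subadditivity of gauges, $g_y'-g_{v'}'=O(|x|)$ from $\alpha$ up to $t-O(\ell^7/w_b)$. This difference is negligible up to $-\lambda_0$. We apply Lemma 2.3(ii) twice.

First, $g_y'-a_{v'}'$ is $O(\theta')$ from $-4\lambda_0$ onwards. Away from the ends it is therefore within $O(\eta)$ of a convex function. It is also $O(\eta)$ on $[-4\lambda_0,-\lambda_0]$. Hence it remains above $-O(\eta)$.

Second, $g_y'-a_v$ is $O(\theta)$ from $\alpha$ onwards. Away from the ends it is therefore within $O(\theta/\ell)$ of a convex function. At $-\lambda_0$ that function has value at least $\delta\theta-O(\theta/\ell)$ and slope at least $-O(\theta/|\alpha|)$. Since $|\alpha|\ge\ell^8\lambda_0$ by (C2), $g_y'-a_v$ remains above $\delta\theta/2$.

Combining these bounds with (3.3), we obtain on the trimmed interval of the new block

$$\gamma(y)\ge\gamma(v')-O(\eta),\qquad\gamma(y)\ge\gamma(v)+\delta_1\theta. \tag{3.4}$$

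Here the constant $\delta_1>0$ does not depend on the constant in the bound for $|x|$.

*Condition (C4).* Let $h$ be a unit vector in the coordinates of the group, and let $\kappa>0$ be a small constant. Scanning from the slowest block, we find a block $b$ for which $|h_b|$ is bounded below in terms of $\kappa$, while the part of $h$ in slower blocks has length at most $\kappa|h_b|$.

Choose $k\in\mathcal N_b$ within $1/\ell$ of $h_b/|h_b|$, with its pair $v,v'$. Let $\hat h$ be $k$ plus the part of $h/|h_b|$ in faster blocks, and put $\theta''=\theta'|h_b|$. The point a fraction $\theta/(\theta+\theta'')$ of the way from $v$ to $v'+\theta''\hat h$ has the form $y$ considered above. Convexity and (3.4) give

$$\gamma(v'+\theta''\hat h)\ge\gamma(y)+\frac{\theta''}\theta\,[\gamma(y)-\gamma(v)]\ge\gamma(v')+\delta_1\theta''-O(\eta).$$

Now $|\theta'h-\theta''\hat h|\le(\kappa+1/\ell)\theta''$, and $\eta=\theta'/\ell$. For small $\kappa$, it follows that $\gamma(v'+\theta'h)\ge\gamma(v')+\delta_1\theta''/2$. Since $v'\in\mathcal D'$, this is (C4).

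The new lines have deviation $O(\theta')$, and the rates within a group differ by a factor $1+o(1)$. So the new weight is $\tilde O(E(5I\cap J))$. Induction gives (d). We guess $T$ to within a factor two and apply Lemma 3.2. □

### 3.6 The total cost

**Proof of Theorem 3.3.** If $m=p=0$, then $c$ is known and there is nothing to prove.

Otherwise, call a dyadic interval $I$ *interior* if $4C_0I\subset J$. Call an interior interval *regular* if it is flat (when $m>0$) or satisfies the hypotheses of Lemma 3.5 (when $m=0$).

Cover $[t_0,\beta]$ by $O(1)$ dyadic intervals of length $\Theta(\max(|J|,\lambda_c))$ and at least $\lambda_c$. Repeatedly bisect those that are longer than $\lambda_c$ and not regular, keeping the halves that meet $[t_0,\beta]$. By Lemmas 3.1 and 3.5–3.7, each final interval $I$ is crossed in $\tilde O(\sqrt{E(5I\cap J)})$ evaluations by one of $\tilde O(1)$ procedures. We claim that

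$$\sum_{I\text{ final}}\sqrt{E(5I\cap J)}=\tilde O(\sqrt{E(J)}). \tag{3.5}$$

There are $O(\ell)$ lengths, so we may fix one. Only $O(1)$ final intervals of that length lack an interior parent, and each contributes at most $\sqrt{E(J)}$. The others have a parent $P$, of length $\lambda$ say, that is interior but not regular.

Suppose that $m>0$. Put
$$\mu(P)^2=\lambda\sum_i\log\frac{\sigma_i(P^+)}{\sigma_i(P^-)}.$$
Telescoping and the Cauchy–Schwarz inequality give $\sum_P\mu(P)=O(\sqrt{E_0(J)})$. Let $i$ be the largest index that violates flatness for $P$. Since (3.2) fails at all indices from $i$ onwards,
$$\sigma_i(P^-)=O(\sigma_m(P^-)+\ell^2/\lambda).$$
As $\sigma_i$ rises by more than $1/\lambda$, we obtain $\min(\lambda,1/\sigma_m(P^-))=\tilde O(\mu(P)^2)$. A child $I$ has $5I\subset3P$, and so $1+E_0(5I)=\tilde O(\mu(P)^2)$. This bounds both the number of final intervals and their contribution through $E_0$.

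Suppose instead that $m=0$. Then the function $\bar r$ of some line, in block $b$ say, has a breakpoint in $C_0P$. By Lemma 2.3(i), $\operatorname{dev}(\bar r,2C_0P)$ is at least a constant times $w_b^2\lambda$, and hence at least $w_b$. Lemmas 2.3(ii) and 2.4 show that there are $\tilde O(\sqrt{E(J)})$ such parents.

In either case, Lemma 2.3(ii) gives $\operatorname{dev}(g_v,5I)=O(\operatorname{dev}(\bar r,6I)+L^{-4})$, where $\bar r$ belongs to the line of $v$. Lemma 2.4 then bounds the contribution of the blocks. This proves (3.5).

The method knows neither the final intervals nor the correct procedures, so it tries them all. It runs one process for each dyadic length, each procedure and each budget $2^j\le L^2$. These $\tilde O(1)$ processes take turns to make evaluations. Each repeats the following steps.

1. Read the greatest level certified so far, and its point.
2. Run the procedure on the dyadic interval $[j\lambda,(j+1)\lambda)$ of the given length that contains this level.
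3. Stop the run when the budget is spent, or if an operation is undefined or asks for an evaluation outside $\mathcal B$.
4. Apply Lemma 3.1 to the best point found.

Once the certified level enters a final interval, the correct process completes a fresh run within two of its cycles. The level then passes that interval. So the total cost is within a factor $\tilde O(1)$ of (3.5). □

## 4 A lower bound

**Proof of Theorem 1.1(ii).** It suffices to consider functions of the first variable. We move a zero of high multiplicity away from each query, and spend a fixed part of its multiplicity to preserve the earlier answers.

Fix an even $m>k$, and let $N$ be large. Let $d_0=AN$, where $A$ is a large even constant, and put

$$d_j=d_0-mj,\qquad\vartheta=d_0^{-m-10},\qquad\delta_j=\vartheta^j,\qquad\rho_j=d_{j-1}\delta_j.$$

Start from $f_0(z)=z^{d_0}$, $c_0=0$ and $\rho_0=1$.

On receiving the $j$th query $x_j$, choose $c_j=c_{j-1}\pm\delta_j$ so that $|c_j-x_j|\ge\delta_j$. All later centres stay at least $\delta_j/2$ from $x_j$. Let $P(z)=\prod_{i<j}(z-x_i)^m$, and let $R$ be the Taylor polynomial of degree $d_j-1$ of $f_{j-1}/P$ at $c_j$. Answer the query using

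$$f_j=f_{j-1}-PR.$$

This polynomial reproduces all earlier answers, and vanishes to order $d_j$ at $c_j$.

Define
$$Q_j(y)=\sum_{i=0}^m\binom{d_{j-1}}i(c_j-c_{j-1})^iy^{m-i}.$$
As $N\to\infty$, $\rho_j^{-m}Q_j(\rho_ju)$ tends to $\sum_{i\le m}(\pm1)^iu^{m-i}/i!$. This has no real zeros, because Taylor polynomials of the exponential of even degree are positive. So for a constant $\kappa>0$,

$$|Q_j(y)|=\Theta\big((|y|+\rho_j)^m\big)\quad\text{when }|\operatorname{Im}y|\le\kappa(|y|+\rho_j).$$

The sets $\Sigma_j=\{|z|\le3:|\operatorname{Im}z|\le\kappa(|z-c_j|+\rho_j)\}$ decrease with $j$. We claim that, on $\Sigma_j$,

$$f_j(z)=(z-c_j)^{d_j}e_j(z)\prod_{i\le j}Q_i(z-c_i),\qquad e_0=1,\quad e_j=e_{j-1}\big(1+O(N^{-2})\big). \tag{4.1}$$

Assume this up to $j-1$. Write $c=c_{j-1}$, $d=d_{j-1}$, $y=z-c_j$, $\rho=\rho_j$ and $\sigma=\delta_{j-1}/N^2$. Factor
$$f_{j-1}/P=B(z-c)^dV(z),\qquad V(c)=1.$$
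By (4.1), $V$ is bounded on $|z-c|\le\sigma$. So $V=1+O(|z-c|/\sigma)$ there.

First let $|y|\le\sqrt{\rho\sigma}$. Cauchy's formula for the Taylor remainder, on the circle of radius $2(|y|+\rho)$ about $c_j$, gives

$$f_j/P=By^{d_j}\big[Q_j(y)+O\big((|y|+\rho)^{m+1}/\sigma\big)\big].$$

As $\sqrt{\rho/\sigma}\le N^{-4}$, this proves (4.1) in the inner region.

Now let $|y|\ge\sqrt{\rho\sigma}$. Then $y^{d_j}Q_j(y)=(z-c)^d(1+O(\rho/|y|))$. The coefficient of $y^i$ in $R$ is $O(|B|\rho^{d-i})$, and so

$$|PR/f_{j-1}|=O(\rho/|y|)/|V(z)|.$$

Let $s$ be the number of $i<j$ for which $|z-c|>\delta_i/N^2$. In the product for $1/|V|$ given by (4.1), each such $i$ contributes a factor $O(d_0^m)$, and the others together contribute $O(1)$. If $s\ge1$, then $\rho/|y|=O(d_0^3\vartheta^s)$. So $|PR/f_{j-1}|=O(N^{-2})$ for every $s$, and (4.1) is proved.

By (4.1), $G=f_j/y^{d_j}$ is positive on $[-2,2]$. Cauchy's estimates bound $y(\log G)'$ and $y^2(\log G)''$ there by $O(N)$, with a constant independent of $A$. For large $A$, therefore,

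$$y^2f_j''/f_j=\big(d_j+y(\log G)'\big)^2-d_j+y^2(\log G)''>0.$$

So $f_j$ is convex on $[-2,2]$, and has minimum zero at $c_j$. The coefficient bounds also give $|f_j|\le e^{O(N\log N)}$ on $|z|\le3$. Dividing all the functions and answers by this fixed bound puts them in $\mathcal F$.

After $N$ queries, make one more step with each choice of sign. The two resulting functions agree with all the answers. The output of the method is at distance at least $\delta_{N+1}$ from one of their minimizers. By (4.1), its error for that function is at least $\exp(-O(N^2\log N))$. This proves (ii). □

## 5 Comments and conclusions

In every fixed dimension, analyticity and convexity suffice for uniformly superlinear convergence of the objective value. The number of correct digits can be made to grow essentially as the square of the number of evaluations. No deterministic method that uses derivatives of bounded order can guarantee essentially more. In particular, the doubly exponential rates available for secular equations and the trust-region subproblem [5, 16] cannot be obtained uniformly from these two properties alone.

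The result has several limitations. The upper and lower bounds differ by a power of $\log\log(1/\epsilon)$, and this power depends on $n$. We assume exact evaluations and an interior minimizer, so active constraints are not covered. The lower bound is proved only for deterministic methods. Finally, the method of §3 was designed to establish the exponent, and is not proposed as a practical solver.

Algorithm 3.1 is itself simple, as it uses only conjugate directions and pairs of function values. It would be valuable to find an equally simple safeguard for it, and to know whether the exponent $\frac12$ can be attained with a factor that is polynomial in $n$.
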